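# Reshuffled Riemannian Preconditioned Coordinate Descent Almost Surely Finds a Locally Best Low Multi-linear Rank Approximation of a Generic Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian preconditioned coordinate descent (RPCD) approximates a tensor in the Tucker format by taking one step of orthogonal iteration in each mode. We prove that, for every size and admissible target rank, for a generic tensor and almost every starting point, RPCD with a randomly reshuffled mode order almost surely converges linearly to a strict local minimizer of full multi-linear rank. No regularization, spectral gap or invertibility hypothesis is needed. The same holds for the cyclic order if the step size is below one, or if the sizes and ranks satisfy explicit inequalities. In the remaining cyclic case, the only other possibility is that the preconditioned metric degenerates. The main tool is a saddle avoidance theorem for analytic and rational iterations whose Jacobian may be singular everywhere.

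## 1. Introduction

The best approximation of a tensor $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}$ by a tensor of multi-linear rank $(r_1,\dots,r_d)$ is the higher-order counterpart of the truncated singular value decomposition [13]. Finding it is NP-hard, already for rank one [9]. What one can reasonably ask of an iterative method is that it finds a *locally* best approximation.

Hamed and Hosseini [8] treat this problem by coordinate descent on a product of Grassmann manifolds. They weight the metric on the $i$th factor by the Lagrange multiplier $\lambda_i$ of the orthogonality constraint, and they observe that a unit gradient step is then one step of orthogonal iteration. Their method, RPCD, needs no eigensolver. Their analysis concerns the size of the gradient and assumes that the multipliers are invertible. It leaves open whether the method converges to a minimizer.

There are two obstacles to proving this. First, the usual proof that a descent method avoids saddle points requires the iteration to pull null sets back to null sets. With unit step, RPCD fails this requirement as soon as $n_i>\prod_{j\ne i}r_j$ for some $i$, because its Jacobian is then singular at every point. This is the regime for which the method was designed. Second, the metric degenerates where the core loses rank. At such points the iteration is not defined, so it cannot be linearized.

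We address both obstacles, in exact arithmetic and for any fixed number of updates per mode. The contributions are as follows.

- For a generic tensor and almost every starting point, RPCD with reshuffled modes almost surely converges linearly to a strict local minimizer at which all multipliers are invertible (Theorem 4.13). This holds for all sizes, all admissible ranks and all step sizes in $(0,1]$.
- The same conclusion holds for the cyclic order if the step size is below one, or if the format satisfies the inequalities (4.5). These cover twelve of the fifteen real-data configurations tabulated in [8]. For the cyclic unit-step method in other formats, we prove the conclusion only for runs in which the metric does not degenerate.
- For any real-analytic self-map of a connected manifold, the points attracted to linearly unstable fixed points form a null set, with no hypothesis on the rank of the Jacobian (Corollary 4.6). The underlying Theorem 4.5 also covers the rational maps and random orders of RPCD.
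- For one explicit tensor, we construct a cyclic unit-step run with invertible multipliers whose gradient norm, in the preconditioned metric, has a positive limit (Proposition 5.1). With reshuffling, the squared gradient norms are almost surely summable for every tensor (Theorem 4.10).

### 1.1. Related work

With unit step, RPCD generates the same subspaces as the TUCKALS3 scheme of Kroonenberg and de Leeuw [14]. Higher-order orthogonal iteration (HOOI) [5] solves each subproblem exactly. Xu [26] proved that HOOI converges to a block-wise optimal critical point if some cluster point has a spectral gap in every mode. Convergence to stationary points has been studied further by Sun, Bhat, Wang and Huang [23] and by Li, Wang and Yang [18]. Stationary points and block-wise optima can be saddles.

For rank one, convergence of the iterates is due to Wang and Chu [25] for almost every tensor and to Uschmajew [24] for every tensor. Hu and Li [10] proved a generic linear rate. Hu and Ye [11] obtain generic linear convergence to KKT points for least squares problems over smooth varieties. The variety of tensors of bounded multi-linear rank is in general singular. Levin, Kileel and Boumal [16] showed for matrices how such singularities can mislead a descent method. Frandsen and Ge [7] ruled out spurious local minima for a regularized formulation when the input has exactly the target rank.

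Lee et al. [15] proved saddle avoidance for first-order methods with nonsingular Jacobian. Muşat and Boumal [21] work under the weaker condition that preimages of null sets are null. For alternating minimization, Li, Zhu and Tang [17] use a rank condition on the mixed Hessian or a proximal term. Chen, Li and Lu [4] treat coordinate descent with random step sizes. I am not aware of an earlier local optimality theorem for unregularized alternating Tucker iterations of general rank.

Several ingredients below are classical. The Hessian serves as a Lyapunov function for Gauss–Seidel iterations in Ostrowski's work [22]. The closure of the normal bundle is the basic object in the theory of the Euclidean distance degree [6]. Our use of the Łojasiewicz inequality follows [1].

Section 2 collects background and Section 3 states the problem and the algorithm. Section 4 contains the convergence analysis, Section 5 the example, and Section 6 the conclusion.

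## 2. Preliminaries and background

Tensors are denoted by calligraphic letters. We write $X_{(i)}$ for the $i$th unfolding and $\times_i$ for the $i$-mode product [13]. Norms of tensors and matrices are Frobenius norms, and norms of Riemannian gradients are taken in the Riemannian metric. We put $N=\prod_i n_i$ and $m_i=\prod_{j\neq i}r_j$.

### 2.1. Definitions

**Definition 2.1 (Admissible rank).** A tuple $s$ with $1\le s_i\le n_i$ is *admissible* if the set $\mathbb T_s$ of tensors with $\operatorname{rank}Z_{(i)}=s_i$ for all $i$ is nonempty. This happens exactly when $s_i\le\prod_{j\ne i}s_j$ for all $i$ [3].

The target rank $r$ is always assumed admissible. The set $\mathbb T_s$ is an embedded submanifold of dimension $\prod_i s_i+\sum_i s_i(n_i-s_i)$. Let $V_i$ and $L_i$ be the column and row spaces of $Z_{(i)}$. The tangent space at $\mathcal Z$ is the orthogonal sum [12]

$$
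T_{\mathcal Z}\mathbb T_s=(V_1\otimes\cdots\otimes V_d)\oplus\bigoplus_{i=1}^d\big(V_i^\perp\otimes_i L_i\big).\tag{2.1}
$$

Here $V\otimes_iL$ denotes the tensors whose $i$th unfolding has columns in $V$ and rows in $L$.

**Definition 2.2 (Critical points).** A critical point of a smooth function is *nondegenerate* if the Hessian there is nonsingular. It is a *strict saddle* if the Hessian takes a negative value. These notions do not depend on a metric.

**Definition 2.3 (Null and generic).** A subset of a manifold is *null* if it has Lebesgue measure zero in every chart. A property holds for *generic* tensors if it holds outside a semialgebraic subset of $\mathbb R^N$ of dimension less than $N$.

### 2.2. Semialgebraic and analytic tools

**(F1)** For a nonempty semialgebraic set $A$, we have $\dim(\overline A\setminus A)<\dim A$. Semialgebraic maps do not increase dimension. If such a map on $A$ has an image of dimension at most $a$ and fibers of dimension at most $b$, then $\dim A\le a+b$. A null semialgebraic subset of $\mathbb R^N$ has dimension less than $N$. See [2].

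**(F2)** Let $\mathbb T\subset\mathbb R^N$ be a submanifold, and let $\sigma(z,w)=z+w$ on its normal bundle. A critical point $z$ of $\frac12\|x-\cdot\|^2$ on $\mathbb T$ is degenerate if and only if $(z,x-z)$ is a critical point of $\sigma$ [20, §6].

**(F3)** Let $f$ be analytic on a compact analytic Riemannian manifold, and let $f_\infty\in\mathbb R$. There are $\beta\in(0,1)$ and $K>0$ such that $|f-f_\infty|^\beta\le K\|\operatorname{grad}f\|$ wherever $|f-f_\infty|$ is sufficiently small. This is the gradient inequality of [19] combined with compactness.

## 3. Problem statement

Let $\mathbb G=\prod_i Gr(n_i,r_i)$. We represent $U\in\mathbb G$ by orthonormal bases $U_i$, with projectors $P_i=U_iU_i^T$ and $P_i^\perp=I-P_i$. The core and the approximation determined by $U$ are

$$
\mathcal C(U)=\mathcal X\times_1U_1^T\cdots\times_dU_d^T,\qquad \mathcal Z(U)=\mathcal X\times_1P_1\cdots\times_dP_d .
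$$

The problem is to minimize

$$
f(U)=\tfrac12\|\mathcal X-\mathcal Z(U)\|^2=\tfrac12\|\mathcal X\|^2-\tfrac12\|\mathcal C(U)\|^2
$$

over $\mathbb G$. Let $Y_i\in\mathbb R^{n_i\times m_i}$ be the $i$th unfolding of $\mathcal X$ after multiplication by $U_j^T$ in every mode $j\ne i$. Put

$$
M_i=Y_iY_i^T,\qquad \lambda_i=U_i^TM_iU_i=C_{(i)}C_{(i)}^T .
$$

Let $\Omega_0$ be the open set where all $\lambda_i$ are invertible. Equivalently, $U\in\Omega_0$ if and only if $\mathcal Z(U)\in\mathbb T_r$.

Replacing $U_i$ by the span of $U_i+\xi$, where $U_i^T\xi=0$, changes $f$ by

$$
-\operatorname{tr}(\xi^TM_iU_i)+\tfrac12\big[\operatorname{tr}(\xi^T\xi\lambda_i)-\operatorname{tr}(\xi^TM_i\xi)\big]+O(\|\xi\|^3).\tag{3.1}
$$

### 3.1. Riemannian preconditioned coordinate descent

> **Algorithm 1 (RPCD).** The input is $\mathcal X$, a starting point $U^0$, a step size $\alpha\in(0,1]$, an integer $q\ge1$, and a probability distribution $\nu$ on the permutations of $\{1,\dots,d\}$.
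>
> For $t=0,1,2,\dots$:
> 1. Draw $\pi_t$ from $\nu$, independently of the past.
> 2. For $i=\pi_t(1),\dots,\pi_t(d)$, form $Y_i$ and repeat $q$ times: $U_i\leftarrow \operatorname{qr}\big((1-\alpha)U_i+\alpha Y_iY_i^TU_i\big)$.
> 3. Call the result $U^{t+1}$.

One pass through step 2 is a *sweep*. The order is *cyclic* if $\nu$ is a point mass. It is *reshuffled* if

$$
p:=\min_i\nu\{\pi:\pi(1)=i\}>0 .
$$

The uniform distribution has $p=1/d$, but arbitrarily rare departures from a cyclic order are also allowed. The method of [8] is the cyclic one with $q=1$, and its experiments use $\alpha=1$. Taking $q>1$ gives RPCD+ with a fixed number of inner updates. We omit all stopping tests.

Set $\mu=(1-\alpha)/\alpha$. Let $\Omega=\Omega_0$ if $\alpha=1$, and $\Omega=\mathbb G$ otherwise. On $\Omega$ we use the metric

$$
\langle\xi,\eta\rangle_U=\sum_i\operatorname{tr}\big(\xi_i^T\eta_i(\lambda_i+\mu I)\big),
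$$

which for $\alpha=1$ is the preconditioned metric of [8]. By (3.1), the $i$th block of the gradient is

$$
\operatorname{grad}_if=-P_i^\perp M_iU_i(\lambda_i+\mu I)^{-1}.
$$

Hence $U_i-\operatorname{grad}_if=(M_i+\mu I)U_i(\lambda_i+\mu I)^{-1}$. One update in mode $i$ is therefore a retracted unit step along $-\operatorname{grad}_if$. We denote it by $T_i:\Omega\to\mathbb G$. A run *breaks down*, and is not continued, if the starting point or the result of some update lies outside $\Omega$.

For $\alpha<1$, each $T_i$ is a diffeomorphism. For $\alpha=1$ and $n_i>m_i$, the matrix $M_i$ has a kernel, and moving $U_i$ along this kernel does not change $M_iU_i$. Thus $DT_i$ is singular everywhere, and $T_i$ maps all of $\Omega$ into a null set.

## 4. Convergence analysis

We first study singular iterations on a general manifold. We then specialize to RPCD, for arbitrary and for generic tensors.

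### 4.1. Saddle avoidance for singular maps

Let $\mathbb M$ be a smooth, second countable manifold. Let $\{S_a\}$ be a finite family of smooth maps from open subsets of $\mathbb M$ into $\mathbb M$. For a word $w=(a_1,\dots,a_k)$, put $S_w=S_{a_k}\circ\cdots\circ S_{a_1}$, defined on its natural open domain.

**Definition 4.1 (Rank-regular family, recurrent sequence).** The family is *rank-regular* if, for every word $w$, the rank of $DS_w$ equals its maximum at almost every point of the domain. An infinite sequence of indices is *recurrent* if each of its initial segments reappears in it infinitely often.

Constant sequences are recurrent, and i.i.d. sequences are almost surely recurrent.

**Definition 4.2 (Unstable fixed point).** A common fixed point $x^*$ of the $S_a$ is *unstable* if there are $\theta>1$ and a quadratic form $Q$ on $T_{x^*}\mathbb M$, positive at some vector, such that

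$$
Q(DS_a(x^*)v)>\theta Q(v)\qquad\text{for all } a \text{ and all } v\ne0 .
$$

**Lemma 4.3 (Local escape).** *An unstable fixed point has an open neighborhood $V$ such that, for every sequence of indices, the points whose whole orbit stays in $V$ form a null set.*

*Proof.* Work in a chart centered at $x^*$. By compactness of the unit sphere, $Q(Av)\ge\theta Q(v)$ for all $v$ whenever $A$ is close enough to some $DS_a(0)$. For $y,y'$ in a small ball $V$, we have $S_ay-S_ay'=A(y-y')$, where $A$ is the mean of $DS_a$ on the segment from $y'$ to $y$. Therefore

$$
Q(S_ay-S_ay')\ge\theta Q(y-y').
$$

If both orbits stay in $V$, their difference is bounded, which forces $Q(y-y')\le0$. Fix $v$ with $Q(v)>0$. The set in question is Borel and meets each line parallel to $v$ at most once. It is null by Fubini's theorem. ∎

A singular map could send a set of positive measure into this null set. The next lemma shows that this cannot happen if the first part of the orbit loses no more rank than the second part loses on its own.

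**Lemma 4.4 (Transfer).** *Let $A$ and $B$ be smooth maps from open subsets of $\mathbb M$ into $\mathbb M$. Suppose that $\operatorname{rank}DB\le\rho$ everywhere and that $\operatorname{rank}D(B\circ A)=\rho$ almost everywhere on the domain of $B\circ A$. Let $O$ be an open subset of the domain of $B$, and let $\Gamma$ be a Borel set. If $O\cap B^{-1}(\Gamma)$ is null, then so is its preimage under $A$.*

*Proof.* Let $x$ satisfy $A(x)\in O$ and $\operatorname{rank}D(B\circ A)(x)=\rho$. Then $DB$ has rank $\rho$ at $A(x)$. Since this is the largest possible value, it has rank $\rho$ nearby.

By the constant rank theorem, a neighborhood $O'\subset O$ of $A(x)$ has coordinates $(u,v)\in J\times J'$, with $J\subset\mathbb R^\rho$, in which $B(u,v)=\iota(u)$ for an embedding $\iota$. Hence

$$
O'\cap B^{-1}(\Gamma)=\iota^{-1}(\Gamma)\times J' .
$$

So $\iota^{-1}(\Gamma)$ is null in $\mathbb R^\rho$, which for $\rho=0$ means empty.

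Near $x$ we have $B\circ A=\iota\circ(u\circ A)$. Thus $u\circ A$ has rank $\rho$ at $x$ and is a submersion near $x$. A submersion pulls null sets back to null sets, so $A^{-1}(O\cap B^{-1}(\Gamma))$ is null near $x$. Countably many such neighborhoods cover almost all of $A^{-1}(O)$. ∎

**Theorem 4.5 (Avoidance of unstable fixed points).** *For a rank-regular family and a recurrent sequence $(a_1,a_2,\dots)$, the points whose orbit is defined for all time and converges to an unstable fixed point form a null set.*

*Proof.* Countably many of the neighborhoods in Lemma 4.3 cover all unstable fixed points. Fix one of them, $V$. It suffices to show that the points whose orbit eventually stays in $V$ form a null set.

Put $A_k=S_{(a_1,\dots,a_k)}$. We may assume that every $A_k$ has nonempty domain. The maximal rank of $DA_k$ is nonincreasing in $k$, so it equals a constant $\rho$ for all $k\ge k_0$, for some $k_0\geq1$. Put $B=A_{k_0}$.

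Let $\Gamma_j$ be the set of points whose orbit under $(a_{j+1},a_{j+2},\dots)$ stays in $V$. It is null by Lemma 4.3. By recurrence, there are arbitrarily large $j$ with

$$
(a_{j+1},\dots,a_{j+k_0})=(a_1,\dots,a_{k_0}).
$$

For such $j$, the map $B\circ A_j=A_{j+k_0}$ has rank $\rho$ almost everywhere. Moreover $\Gamma_j=O\cap B^{-1}(\Gamma_{j+k_0})$, where $O$ is the open set of points that stay in $V$ throughout the word $(a_1,\dots,a_{k_0})$. Lemma 4.4 shows that $A_j^{-1}(\Gamma_j)$ is null. Every point whose orbit eventually stays in $V$ belongs to one of these countably many sets. ∎

**Corollary 4.6.** *Let $S$ be a real-analytic self-map of a connected analytic manifold. The points whose orbit converges to a fixed point at which $DS$ has spectral radius greater than one form a null set.*

*Proof.* The set where $DS^k$ has less than its maximal rank is locally the common zero set of analytic minors. By the identity theorem and connectedness, it is null. So $\{S\}$ is rank-regular.

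At a fixed point as in the statement, choose $\sqrt\theta$ strictly between one and the spectral radius, and different from the modulus of every eigenvalue. Split $v=v_++v_-$ according to whether the eigenvalues have modulus above or below $\sqrt\theta$. In suitable Euclidean norms on the two invariant subspaces, $Q(v)=|v_+|^2-|v_-|^2$ satisfies Definition 4.2. ∎

We now consider coordinate descent. Let $f$ be smooth on a Riemannian manifold with retraction $\mathcal R$. Let $E_1,\dots,E_d$ be smooth fields of orthogonal projectors that sum to the identity, and put

$$
T_i(x)=\mathcal R_x(-E_i\operatorname{grad}f(x)).
$$

Constant step sizes can be absorbed into the metric. Consider a finite family of sweeps, each a composition of the $T_i$ in which every index occurs.

**Proposition 4.7 (Linearized sweeps).** *Let $x^*$ be a critical point whose Hessian $H$ satisfies $\langle v,Hv\rangle\le\|v\|^2$ for all $i$ and all $v\in\operatorname{Im}E_i$.*

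1. *If $x^*$ is a strict saddle, it is an unstable fixed point of the family.*
2. *If $H$ is positive definite, all sweeps are contractions near $x^*$ in a common norm on a chart.*

*Proof.* Since the gradient vanishes at $x^*$, we have $DT_i(x^*)=I-E_iH$. Write $h(v)=\langle v,Hv\rangle$. A linearized step replaces $v$ by $v-\Delta$ with $\Delta=E_iHv$, and

$$
h(v-\Delta)=h(v)-2\|\Delta\|^2+h(\Delta)\le h(v)-\|\Delta\|^2 .
$$

Let $A$ be the derivative of a sweep, and let $e(v)$ be the sum of $\|\Delta\|^2$ over its steps. If every sweep has at most $K$ steps, then

$$
h(v)-h(Av)\ge e(v),\qquad \|Av-v\|^2\le Ke(v).
$$

The quadratic form $e$ is positive semidefinite. It vanishes at $v$ exactly when $E_iHv=0$ for all $i$, that is, on $\ker H$. Hence $e\ge c|h|$ for some $c\in(0,1)$, which we choose common to all sweeps.

If $H$ is positive definite, then $h(Av)\le(1-c)h(v)$. This proves the second assertion, with the norm $\sqrt h$.

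For the first assertion, put $\tau=c/2$ and $Q(v)=-h(v)-\varepsilon\|v\|^2$. We have

$$
\|Av\|^2\le(1+\tau/2)\|v\|^2+(1+2/\tau)Ke(v),
$$

and therefore

$$
\begin{aligned}
Q(Av)-(1+\tau)Q(v)&=h(v)-h(Av)+\tau h(v)+\varepsilon\big[(1+\tau)\|v\|^2-\|Av\|^2\big]\\
&\ge\Big(\tfrac12-\varepsilon K(1+2/\tau)\Big)e(v)+\tfrac{\varepsilon\tau}{2}\|v\|^2 .
\end{aligned}
$$

For small $\varepsilon>0$, this is positive for all $v\neq0$, and $Q$ is positive at a vector with $h(v)<0$. ∎

By (3.1), RPCD satisfies the hypothesis of Proposition 4.7 at every critical point in $\Omega$.

### 4.2. RPCD on an arbitrary tensor

For $U\in\Omega_0$, let $\Pi_i$ be the orthogonal projector onto the row space of $C_{(i)}$.

**Lemma 4.8 (Sufficient decrease).** *For $U\in\Omega$,*

$$
f(U)-f(T_iU)\ge\tfrac12\|\operatorname{grad}_if(U)\|^2 .\tag{4.1}
$$

*If $\alpha=1$, then also*

$$
\|\operatorname{grad}_if(U)\|=\|P_i^\perp Y_i\Pi_i\|,\qquad \|\mathcal Z(T_iU)-\mathcal Z(U)\|^2\le4\big(f(U)-f(T_iU)\big).\tag{4.2}
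$$

*Proof.* Drop the index $i$, and let $P^+$ be the projector after the update. Put $B=[\,Y\ \ \sqrt\mu I\,]$, or $B=Y$ if $\mu=0$. Then

$$
\Pi=B^TU(\lambda+\mu I)^{-1}U^TB
$$

is the orthogonal projector onto the row space of $U^TB$. So $PB\Pi=PB$. Also $P^+B\Pi=B\Pi$, since the columns of $B\Pi$ lie in the span of $(M+\mu I)U$. Two applications of the Pythagorean theorem give

$$
2\big(f(U)-f(T_iU)\big)=\|P^+B\|^2-\|PB\|^2=\|P^+B-B\Pi\|^2+\|B\Pi-PB\|^2 .
$$

The last term is

$$
\|P^\perp B\Pi\|^2=\operatorname{tr}\big(P^\perp MU(\lambda+\mu I)^{-1}U^TMP^\perp\big)=\|\operatorname{grad}_if\|^2 .
$$

For $\mu=0$, the change in $\mathcal Z$ has norm $\|P^+Y-PY\|$, and the triangle inequality finishes the proof. ∎

We take the domain of a sweep to be the set of points from which it does not break down.

**Lemma 4.9.** *The sweeps of RPCD form a rank-regular family. The domain of each word is either empty or has null complement.*

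*Proof.* Parametrize the $i$th subspace by a basis $W_i$ whose top block is the identity. This chart is dense in $\mathbb G$ and has null complement. For arbitrary bases we have

$$
P_j=W_j(W_j^TW_j)^{-1}W_j^T,\qquad M_i=X_{(i)}\Big(\bigotimes_{j\ne i}P_j\Big)X_{(i)}^T .
$$

An update replaces $W_i$ by $(M_i+\mu I)W_i$. Membership in $\Omega$ means that $\det W_i^T(M_i+\mu I)W_i\ne0$ for all $i$.

By induction, the domain of a word meets the chart in the complement of the zero set of a polynomial, and the resulting projectors are rational functions there. If the domain is nonempty, it meets the chart, so the polynomial is nonzero and its zero set is null.

The projectors embed $\mathbb G$ in a Euclidean space. The rank of the derivative of a word is therefore the rank of a matrix of rational functions. Its maximum is attained on an open set, which meets the chart. A minor that is nonzero somewhere is nonzero almost everywhere. ∎

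**Theorem 4.10 (Arbitrary tensors).** *Let $\mathcal X$ be any tensor, and fix $\alpha\in(0,1]$, $q$ and $\nu$.*

1. *For almost every $U^0$, the probability that RPCD runs without breakdown and converges to a strict saddle in $\Omega$ is zero.*
2. *If $\alpha<1$, every run converges to a critical point. For almost every $U^0$, the Hessian at the limit is almost surely positive semidefinite.*
3. *If the order is reshuffled, then for every $U^0\in\Omega$,*
$$
\mathbb E\sum_t\|\operatorname{grad}f(U^t)\|^2\le\frac{\|\mathcal X\|^2}{p},
$$
*where the sum runs over the iterates before a possible breakdown.*

*Proof.* For each recurrent sequence of orders, Theorem 4.5, Proposition 4.7 and Lemma 4.9 show that the starting points in the first assertion form a null set. The sequence $(\pi_t)$ is almost surely recurrent, so Fubini's theorem gives the assertion.

Let $\alpha<1$. Let $\delta_t^2$ be the sum of the squared norms of the block gradients used in sweep $t$, and put $e_t=f(U^t)-\lim_sf(U^s)$. By (4.1), $e_t-e_{t+1}\ge\delta_t^2/2$.

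The metric is analytic on the compact manifold $\mathbb G$, and each $\|\operatorname{grad}_if\|$ is Lipschitz. Hence all iterates of the sweep are within $O(\delta_t)$ of $U^t$, and $\|\operatorname{grad}f(U^t)\|=O(\delta_t)$. If some $e_t$ vanishes, the run has stopped at a critical point. Otherwise (F3) and concavity give, for large $t$,

$$
e_t^{1-\beta}-e_{t+1}^{1-\beta}\ge(1-\beta)e_t^{-\beta}\delta_t^2/2\ge c\,\delta_t
$$

with $c>0$. Thus $\sum_t\delta_t<\infty$, and the run converges to a critical point. Since $\Omega=\mathbb G$, the first assertion gives the claim about the Hessian.

Finally, (4.1) implies

$$
\sum_t\|\operatorname{grad}_{\pi_t(1)}f(U^t)\|^2\le2f(U^0)\le\|\mathcal X\|^2 .
$$

Given the past, the $t$th term has expectation at least $p\|\operatorname{grad}f(U^t)\|^2$. This proves the third assertion. ∎

### 4.3. RPCD on a generic tensor

It remains to keep the iterates away from the boundary of $\Omega_0$. Here the choice of metric matters. The ordinary gradient can vanish at points with a rank-deficient core. For a generic tensor, the preconditioned gradient stays bounded away from zero near such points.

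**Lemma 4.11.** *For generic $\mathcal X$, the following hold.*

1. *If $U^k\in\Omega_0$ and $\|\operatorname{grad}f(U^k)\|\to0$ in the metric with $\mu=0$, then every cluster point of $(U^k)$ lies in $\Omega_0$.*
2. *Every critical point in $\Omega_0$ is nondegenerate.*
3. *Every critical point outside $\Omega_0$ is a strict saddle.*

*Proof.* The normal bundle

$$
\mathbb B=\{(\mathcal Z,\mathcal W):\mathcal Z\in\mathbb T_r,\ \mathcal W\perp T_{\mathcal Z}\mathbb T_r\}
$$

is a semialgebraic manifold of dimension $N$. Let $\sigma(\mathcal Z,\mathcal W)=\mathcal Z+\mathcal W$. By (F1) and Sard's theorem, a generic $\mathcal X$ lies neither in $\sigma(\overline{\mathbb B}\setminus\mathbb B)$ nor among the critical values of $\sigma|_{\mathbb B}$. Fix such an $\mathcal X$.

Let $U\in\mathbb G$ and let $\mathcal C'$ be any core of full multi-linear rank. Put $\mathcal Z'=\mathcal C'\times_1U_1\cdots\times_dU_d$, and let $\Pi_i'$ project onto the row space of $C'_{(i)}$. The residual $\mathcal X-\mathcal Z(U)$ is orthogonal to the first summand of (2.1) at $\mathcal Z'$. Therefore

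$$
\big\|\operatorname{Proj}_{T_{\mathcal Z'}\mathbb T_r}(\mathcal X-\mathcal Z(U))\big\|^2=\sum_i\|P_i^\perp Y_i\Pi_i'\|^2 .\tag{4.3}
$$

*Assertion 1.* Suppose $U^k\to U$ along a subsequence. By (4.2) and (4.3), the tangential part of $\mathcal X-\mathcal Z(U^k)$ at $\mathcal Z(U^k)$ tends to zero. Hence $(\mathcal Z(U),\mathcal X-\mathcal Z(U))\in\overline{\mathbb B}$. Its image under $\sigma$ is $\mathcal X$, so it lies in $\mathbb B$. Thus $\mathcal Z(U)\in\mathbb T_r$.

*Assertion 2.* Choose orthonormal bases smoothly near the critical point. Then $(U,\mathcal C')$ are local coordinates on $\mathbb T_r$, and

$$
\tfrac12\|\mathcal X-\mathcal Z'\|^2=f(U)+\tfrac12\|\mathcal C'-\mathcal C(U)\|^2 .\tag{4.4}
$$

In the coordinates $(U,\mathcal C'-\mathcal C(U))$, the Hessian of the left side is the direct sum of the Hessian of $f$ and the identity. It is nonsingular by (F2).

*Assertion 3.* Let $U$ be a critical point with positive semidefinite Hessian. If $\lambda_i$ is singular, apply (3.1) to $\xi=az^T$, where $0\neq z\in\ker\lambda_i$ and $U_i^Ta=0$. This gives $a^TM_ia\le0$ for all such $a$, so $P_i^\perp Y_i=0$.

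Since $r$ is admissible, cores of full multi-linear rank are dense. Let $\mathcal C'\to\mathcal C(U)$ through such cores. In (4.3), the terms with singular $\lambda_i$ are zero. For the other terms, $\Pi_i'$ tends to the projector $\Pi_i$ onto the row space of $C_{(i)}$, and $P_i^\perp Y_i\Pi_i=0$ by criticality. So again $(\mathcal Z(U),\mathcal X-\mathcal Z(U))\in\overline{\mathbb B}$, and $U\in\Omega_0$ as before. ∎

For the cyclic order with $\alpha=1$, we know that each block gradient is small only at the moment when it is used. This is still enough in many formats. We say that $(n,r)$ satisfies (4.5) if the modes can be numbered so that, for some $k\in\{0,\dots,d\}$,

$$
n_i\ge m_i+\sum_{j>i}r_j(n_j-r_j)\quad(i\le k),\qquad\qquad \prod_{j=1}^dr_j\ge\sum_{j>k}n_jr_j .\tag{4.5}
$$

This numbering is unrelated to the order of the updates. For $k=0$, the condition says that the core has at least as many entries as the factor matrices together.

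**Lemma 4.12.** *Suppose that (4.5) holds, $\alpha=1$ and $\mathcal X$ is generic. In every run without breakdown, all cluster points of $(U^t)$ lie in $\Omega_0$.*

*Proof.* Take a convergent subsequence of $(U^t)$. Refine it so that, for each $i$, the iterate just before the first update of mode $i$ in sweep $t$ converges to some $U^{(i)}$. We may also assume that the row space of the $i$th unfolding of its approximation converges to an $r_i$-dimensional space $\hat L_i$.

By (4.2), all $U^{(i)}$ give the same tensor $\mathcal Z$. It is nonzero because $\|\mathcal Z(U^t)\|$ is positive and nondecreasing. Let $s$ be its multi-linear rank, let $V_i$ and $L_i$ be as in (2.1), and put $\mathcal W=\mathcal X-\mathcal Z$. The block gradients used by the algorithm tend to zero by (4.1). Identifying bases with their spans, (4.2) gives in the limit

$$
L_i\subset\hat L_i\subset\bigotimes_{j\ne i}U_j^{(i)},\qquad \mathcal W\perp\mathbb R^{n_i}\otimes_i\hat L_i,\qquad \mathcal W\perp\bigotimes_jU_j^{(i)}\tag{4.6}
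$$

for every $i$. Also $V_j\subset U_j^{(i)}$ for all $i,j$. In particular, $\mathcal W\perp T_{\mathcal Z}\mathbb T_s$.

Suppose $s\ne r$. Put $\gamma_j=r_j-s_j$, and let $i$ be the smallest index with $\gamma_i>0$. Write $U=U^{(i)}$. Given $\mathcal Z$, the choice of $U_j\supset V_j$ has $\gamma_j(n_j-r_j)$ parameters. Using (F1), we show that $\mathcal X=\mathcal Z+\mathcal W$ lies in a semialgebraic set of dimension less than $N$ that depends only on $n$, $r$ and $s$. There are finitely many $s$, so this proves the lemma.

*Case $i\le k$.* Choose a unit vector $g\in\hat L_i$ orthogonal to $L_i$. Given $\mathcal Z$ and the $U_j$ with $j\ne i$, it has $m_i-s_i-1$ parameters. By (4.6), $\mathcal W$ is orthogonal to $V_i^\perp\otimes_i\mathbb Rg$. This space has dimension $n_i-s_i$ and is orthogonal to $T_{\mathcal Z}\mathbb T_s$. So the tuples $(\mathcal Z,(U_j)_{j\ne i},g,\mathcal W)$ form a set of dimension at most

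$$
N-n_i+m_i-1+\sum_{j>i}\gamma_j(n_j-r_j)<N .
$$

*Case $i>k$.* By (4.6), $\mathcal W$ is orthogonal to $\bigotimes_jU_j$ and to each $U_j^\perp\otimes_jL_j$. These spaces are mutually orthogonal, of total dimension $\prod_jr_j+\sum_js_j(n_j-r_j)$. So the tuples $(\mathcal Z,U,\mathcal W)$ form a set of dimension at most

$$
N-\prod_jr_j+\prod_js_j+\sum_{j>k}\gamma_j(n_j-\gamma_j).
$$

With $\eta=\max_j\gamma_j/r_j>0$, we have

$$
\sum_{j>k}\gamma_j(n_j-\gamma_j)<\eta\sum_{j>k}n_jr_j\le\eta\prod_jr_j\le\prod_jr_j-\prod_js_j .
$$

This dimension is therefore also less than $N$. ∎

We can now state the main result.

**Theorem 4.13 (Convergence to a local minimizer).** *Fix the sizes $n$ and an admissible rank $r$. There is a semialgebraic set $\Sigma$ of dimension less than $N$ with the following property. Let $\mathcal X\notin\Sigma$, and fix any $\alpha\in(0,1]$, $q\geq 1$ and $\nu$. Then for almost every $U^0$, with probability one, RPCD does not break down and exactly one of the following holds.*

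- **(A)** *The iterates $U^t$ converge linearly to a point $U^*\in\Omega_0$ at which $f$ has zero gradient and positive definite Hessian. The tensor $\mathcal Z(U^*)$ has multi-linear rank $r$ and is a strict local minimizer of the distance to $\mathcal X$ among tensors of multi-linear rank at most $r$.*
- **(B)** *The smallest eigenvalue among $\lambda_1(U^t),\dots,\lambda_d(U^t)$ tends to zero.*

*Alternative (A) holds if the order is reshuffled, or if $\alpha<1$, or if the format satisfies (4.5).*

*Proof.* Let $\Sigma$ be the exceptional set of Lemma 4.11, together with that of Lemma 4.12 when (4.5) holds.

*No breakdown.* A global minimizer of $f$ is not a strict saddle, so it lies in $\Omega_0$ by Lemma 4.11. It is fixed by every update, so every word has nonempty domain. There are countably many words. By Lemma 4.9, almost every $U^0$ lies in all of their domains.

From now on we also discard the exceptional starting points and events of Theorem 4.10.

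*Step size $\alpha<1$.* By Theorem 4.10, the run converges to a critical point with positive semidefinite Hessian. By Lemma 4.11, this point lies in $\Omega_0$ and its Hessian is positive definite.

*Step size $\alpha=1$.* If no cluster point lies in $\Omega_0$, then (B) holds by compactness of $\mathbb G$. For a reshuffled order, Theorem 4.10(3) gives $\|\operatorname{grad}f(U^t)\|\to0$ almost surely, so Lemma 4.11(1) excludes this case. Under (4.5), Lemma 4.12 excludes it.

Now let $U^*\in\Omega_0$ be a cluster point. Choose a subsequence converging to it along which $\pi_t=\pi$ is constant. By (4.1) and continuity, $\operatorname{grad}_{\pi(1)}f(U^*)=0$. The first update therefore fixes $U^*$, and the iterates after that update also converge to $U^*$ along the subsequence. Continuing through the sweep gives $\operatorname{grad}f(U^*)=0$. Thus every cluster point in $\Omega_0$ is critical.

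By Lemma 4.11(2), $U^*$ is an isolated critical point. Let $K\subset\Omega_0$ be any compact neighborhood of $U^*$ that contains no other critical point. Suppose $U^t\in K$ and $U^{t+1}\notin K$ for infinitely many $t$. Along these times $U^t\to U^*$, since $U^*$ is the only cluster point in $K$. Every sweep is continuous at $U^*$ and fixes it, so $U^{t+1}\to U^*$ as well, a contradiction. The run visits $K$ infinitely often, so it eventually stays in $K$. Hence $U^t\to U^*$.

By Theorem 4.10(1), $U^*$ is not a strict saddle. Being nondegenerate, it has a positive definite Hessian.

*Rate and local optimality.* In both cases, Proposition 4.7(2) gives linear convergence. Tensors of multi-linear rank at most $r$ that are close to $\mathcal Z(U^*)$ have rank exactly $r$. The last claim in (A) then follows from (4.4). ∎

**Corollary 4.14 (Fixed starting point).** *Fix $\alpha$, $q$, $\nu$ and a starting point $U^0$ that does not depend on $\mathcal X$. Then the conclusions of Theorem 4.13 hold with probability one for Lebesgue-almost every $\mathcal X$.*

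*Proof.* The pairs $(\mathcal X,U^0)$ for which they fail with positive probability form a null set. This set is invariant under $O(n_1)\times\cdots\times O(n_d)$. The group acts isometrically on tensors and transitively on $\mathbb G$, so all sections at fixed $U^0$ have the same measure. By Fubini's theorem, this measure is zero. ∎

The corollary covers the initialization by columns of the identity matrix used in [8]. Condition (4.5) holds for all real-data configurations tabulated there, except the smallest target ranks for Yale, HSI and Coil-100.

In any format, (B) can also be excluded during a run. By monotonicity and the Eckart–Young theorem, it is impossible once

$$
\|\mathcal X-\mathcal Z(U^t)\|^2<\min_i\sum_{j\ge r_i}\sigma_j(X_{(i)})^2 ,
$$

where $\sigma_j$ denotes the $j$th singular value. For $r=(1,\dots,1)$, this holds at every point of $\Omega_0$.

## 5. An example with a degenerating metric

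Section 4 of [8] ends with a bound of order $t^{-1/2}$ on the smallest gradient norm among the first $t$ sweeps of cyclic RPCD. If the norm is that of the preconditioned metric, invertibility of the multipliers along the run is not enough for such a bound.

**Proposition 5.1.** *Let $n=(2,3,2,2)$ and $r=(1,2,2,2)$. There are a tensor and a starting point for which RPCD with $\alpha=q=1$ and the cyclic order $1,2,3,4$ never breaks down, converges to a strict saddle outside $\Omega_0$, and satisfies*

$$
\|\operatorname{grad}f(U^t)\|\to3/\sqrt{34}.
$$

*Proof.* Let $F_1,F_2,F_3$ be orthonormal in $\mathbb R^2\otimes\mathbb R^2$, with $F_1=I/\sqrt2$. Put

$$
\mathcal X=2\,e_1\otimes e_1\otimes F_1+e_1\otimes e_2\otimes F_2+e_2\otimes e_3\otimes(F_2+F_3).
$$

The last two subspaces are all of $\mathbb R^2$ and never change. Consider the points

$$
U_1=\operatorname{span}(e_1+ae_2),\qquad U_2=\operatorname{span}(e_1,\,be_2+e_3).
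$$

The two mode-2 slices of the core are positive multiples of $F_1$ and of $(a+b)F_2+aF_3$. Hence these points lie in $\Omega_0$ whenever $a\ne0$. Computing $M_1$ and $M_2$ shows that a sweep is given by

$$
a^+=\frac{b+2a}{4(1+b^2)+b(a+b)},\qquad b^+=\frac{b+a^+}{a^+(b+2a^+)},
$$

provided the denominators are nonzero.

Write $b=-za$, and consider the region $D=\{0<a\le1,\ 0\le z\le1\}$. On $D$, the first denominator is $\kappa=4+4z^2a^2-z(1-z)a^2\ge15/4$. So $0<a^+\le 8a/15$. With $y=z\kappa/(2-z)$, we have $b=-ya^+$ and

$$
z^+=\frac{y-1}{(a^+)^2(2-y)} .
$$

Take a continuous curve in $D$ from $z=0$ to $z=1$. Along it, $y$ goes from $0$ to a value above $2$. Consider the first point with $y=2$ and the last earlier point with $y=1$. Between them, $z^+$ is continuous and nonnegative, starts at $0$, and tends to infinity. Hence a compact piece of the curve, on which $1\le y<2$, is mapped to a curve in $D$ from $z=0$ to $z=1$.

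Repeating this gives nested compact parameter intervals. A point of their intersection has an orbit $(a_t,z_t)$ that stays in $D$, with $0\le y_t-1\le a_{t+1}^2$. Therefore $a_t\to0$, $y_t\to1$ and $z_t\to2/5$.

The subspaces converge to $U_1=\operatorname{span}(e_1)$ and $U_2=\operatorname{span}(e_1,e_3)$. There $M_1=\operatorname{diag}(4,2)$ and $M_2=\operatorname{diag}(4,1,0)$. By (3.1), the limit is a strict saddle with singular $\lambda_2$.

The first block gradient tends to zero. The row space of $C_{(2)}$ tends to $\operatorname{span}(F_1,\,3F_2+5F_3)$. The matrix $P_2^\perp Y_2$ tends to a matrix whose only nonzero row is $F_2$. By (4.2), the norm of the second block gradient tends to $3/\sqrt{34}$. ∎

At the start of each sweep in this example, updating mode 2 would reduce $f$ by a fixed amount. The tiny update of mode 1 removes that opportunity just before it can be used. Reshuffling prevents this, which is its role in Theorem 4.13.

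## 6. Conclusion

For a generic tensor and almost every starting point, RPCD with reshuffled modes almost surely converges linearly to a locally best approximation. Invertibility of the multipliers is then a conclusion of the analysis. The same is true of the cyclic method when $\alpha<1$ or when (4.5) holds. The proof rests on two facts. The rank of an iterated rational map stabilizes, which carries local instability back to the starting point. And for a generic tensor, the preconditioned gradient cannot become small near a rank-deficient core.

One case is not settled. For the cyclic order with $\alpha=1$, I have not excluded alternative (B) in all formats outside (4.5). Proposition 5.1 concerns a special tensor and specially chosen starting points, so it does not decide whether (B) can occur on a set of positive measure. The theorem also gives no bound on the time before linear convergence sets in, and it does not cover starting points computed from $\mathcal X$, such as the truncated higher-order SVD.
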